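# A Reed–Mallett–Brennan law for blind beamforming

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardoso and Souloumiac observed that a beamformer which estimates its directional vectors blindly can outperform one which is given their true values. This paper computes the best possible blind performance for $n$ sources, an arbitrary invertible array matrix and $T\sim\alpha n$ snapshots, where $\alpha>1$ and $n\to\infty$. The sources are real and i.i.d. Their law is known, has non-zero kurtosis, and is that of a bounded symmetric variable plus Gaussian noise. There is no other noise. Beamformers must be affine equivariant, and their computational cost is not restricted.

For all but countably many $\alpha$, the best mean squared correlation between outputs and sources converges to an explicit limit, given by a maximization in one variable. The limit is zero below a critical ratio $\alpha_c>1$ and jumps there. The informed sample MVDR beamformer achieves $1-1/\alpha$. For large $\alpha$, the blind beamformer wins if the Fisher information of the unit-variance sources exceeds the golden ratio, and loses if it is smaller.

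## 1 Introduction

This paper asks how well a large array can be steered without its directional vectors when there are only a few snapshots per source. The data model is

$$x(t)=As(t),\quad 1\le t\le T,\qquad\text{or}\qquad X=AS, \tag{1}$$

where the columns of the $n\times n$ matrix $A$ are the directional vectors. A bank of $n$ spatial filters is a matrix $W$. Its output is $Gs(t)$, with $G=WA$. We measure it by the *efficiency*

$$\operatorname{eff}(G)=\max_\pi\frac1n\sum_i\frac{G_{i\pi(i)}^2}{\sum_jG_{ij}^2}, \tag{2}$$

where $\pi$ is a permutation and zero rows contribute zero. Each term is the squared correlation of an output with its source, that is, $\mathrm{SIR}/(1+\mathrm{SIR})$.

An *informed* receiver knows $A$ and forms the sample minimum variance (MVDR) filters $W=A^{\mathsf T}(XX^{\mathsf T})^{-1}$. Then $G=(SS^{\mathsf T})^{-1}$. When $T/n\to\alpha>1$, the first two inverse moments of the Marchenko–Pastur law give the limiting efficiency

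$$\eta_{\rm informed}=1-1/\alpha . \tag{3}$$

This is the loss factor familiar from the law of Reed, Mallett and Brennan [1]. See [2] for training data that contain the desired signal.

In the paper that introduced JADE, Cardoso and Souloumiac [3] found numerically that blind filters can do better than informed ones. They asked for a theoretical account of this, and for its dependence on the source distribution. We answer at the level of the best blind beamformer, by proving the blind counterpart of (3) under the assumptions of section 2.2.

The answer has a simple interpretation. A blind receiver of non-Gaussian sources performs exactly like a receiver of Gaussian sources that is given a noisy pilot for every sample. The source law sets a price for pilots of each quality. The quality that applies is the one that maximizes information minus price.

Section 2 states the problem and section 3 the main theorem. Section 4 describes a beamformer attaining the limit. Section 5 compares blind and informed beamforming. The proofs are in two appendices.

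## 2 Blind beamforming with few snapshots

### 2.1 Equivariant beamformers

A *blind beamformer* is a possibly randomized map $X\mapsto W(X)$ such that $W(MX)=W(X)M^{-1}$ for every invertible $M$. This is the equivariance property of [4]. Noiseless JADE has it, up to the order and signs of its outputs. It implies $G=W(S)$, so performance is the same for every array. No prior on $A$ is involved.

Let $V\subset\mathbb R^T$ be the row space of $X$, which is also the row space of $S$. Equivariance says exactly that $GS$ is a (randomized) function of $V$. We write $\operatorname{eff}^*(n,T)$ for the supremum of $\mathbb E\operatorname{eff}(G)$ over blind beamformers.

### 2.2 Notations and assumptions

We assume throughout:

- **H1.** The matrix $A$ is real and invertible.
- **H2.** The entries of $S$ are i.i.d. with a known law $p$ of unit variance. It is the law of a bounded symmetric variable plus an independent $N(0,\sigma^2)$ variable, $\sigma>0$.
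- **H3.** The kurtosis $k_4$ of $p$ is not zero.
- **H4.** $n\to\infty$ and $T/n\to\alpha\in(1,\infty)$.

Thus sensor noise is covered when its covariance is proportional to $AA^{\mathsf T}$. White noise with orthogonal directional vectors of equal length is an example.

Let $J\in(1,\sigma^{-2}]$ be the Fisher information of $p$. The law $p$ is the image of $N(0,1)$ by an odd Lipschitz map [5]. We put $I_p(a)=I(s;\sqrt a\,s+z)$ for $s\sim p$.

The letters $z,Z$ denote fresh standard Gaussian noises and $h$ denotes differential entropy. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. Constants $c,C>0$ do not depend on $n$.

We use standard facts about $n\times k$ matrices with independent entries of law $p$ or $N(0,1)$, where $(1+c)n\le k\le Cn$. They obey the Marchenko–Pastur law. Their singular values lie in $[c\sqrt n,C\sqrt n]$ outside an exponentially unlikely event. Their norms, and those of their pseudoinverses, have polynomially bounded moments. Functions of $S/\sqrt n$ such as $\sqrt n\,S^+$ may therefore be replaced by bounded Lipschitz ("clipped") versions, with negligible error.

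## 3 Determining the best efficiency

### 3.1 Earlier approaches

For fixed $n$ and $T\to\infty$, performance is well understood. Cardoso [6] found the error floor due to prewhitening. The Cramér–Rao bound on each pairwise interference ratio is $J/(T(J^2-1))$ [7]. For growing $n$, Auddy and Yuan [8] obtained minimax rates, with a sample size linear in $n$. These results do not give the performance at a finite ratio $T/n$.

At a finite ratio, the problem is a matrix factorization of extensive rank. Bayesian versions were studied by the replica method in [9]. The need for corrections was shown in [10], and a transition between denoising and factorization was predicted in [11]. Exact denoising formulas are available for rotationally invariant signals [12, 13]. I know of no earlier formula for $\operatorname{eff}^*$.

### 3.2 A piloted reference model

In the reference model $S$ is standard Gaussian. The receiver sees $V$ and the pilots

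$$Y=\sqrt q\,S+\sqrt v\,Z,\qquad v=1-q .$$

Let $\nu$ be the symmetrized limit law of the singular values of $\sqrt{q/n}\,S$. Let $\mu$ be the free convolution of $\nu$ with the semicircle law of variance $v$. For $0<q<1$, define

$$\psi(y)=2\,\mathrm{p.v.}\!\int\frac{\mu(dy')}{y-y'},\qquad m(\alpha,q)=\frac vq\Big(1-v\int\psi^2d\mu\Big), \tag{4}$$

$$i(\alpha,q)=\frac12\int_0^q\frac{\alpha(1-r)-m(\alpha,r)}{(1-r)^2}\,dr, \tag{5}$$

$$\eta(\alpha,q)=\frac vq\int\frac{(y-\psi(y))^2}{\alpha-1-y^2+y\psi(y)}\,\mu(dy). \tag{6}$$

Put $i(\alpha,0)=\eta(\alpha,0)=0$.

**Proposition 1.** *In the reference model, with $0<q<1$:*

1. *$I(V;Y)/n^2\to i(\alpha,q)$.*
2. *The least value of $\mathbb E|G-I|^2/n$, over matrices $G$ such that $GS$ is a function of $(V,Y)$, tends to $1-\eta(\alpha,q)$. For each $\delta>0$ there is $\iota>0$ such that $\iota n^2$ further nats about $S$ lower this value by at most $\delta$, for large $n$.*
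3. *$\eta$ is continuous on $\alpha>1$, $0\le q<1$, and positive for $q>0$. The ratio $m(\alpha,q)/\alpha$ is strictly decreasing in $\alpha$. For bounded $\alpha$, $i(\alpha,q)=O(q^2)$ as $q\to0$.*

### 3.3 The price of a pilot

The source law enters only through the function

$$\chi(v)=\sup_{a\ge0}\Big\{I_p(a)-\tfrac12\log(1+va)\Big\},\qquad 1/J\le v\le1 .$$

Set

$$\Psi(\alpha,q)=i(\alpha,q)-\alpha\chi(1-q),\qquad 0\le q\le1-1/J. \tag{7}$$

For Gaussian sources, $V$ is uniformly distributed. The next result measures its departure from uniformity for non-Gaussian sources.

**Proposition 2.** *Under H1–H4, $\ n^{-2}D(\mathrm{law}(V)\,\|\,\mathrm{uniform})\to\max_q\Psi(\alpha,q)$.*

**Theorem.** *Assume H1–H4. For all but countably many $\alpha>1$, the function $\Psi(\alpha,\cdot)$ has a unique maximizer $q^*$. Whenever it does,*

$$\lim_{n\to\infty}\operatorname{eff}^*(n,T)=\eta^*(\alpha):=\eta(\alpha,q^*).$$

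The pilots appear only in the formula. The beamformer that attains the limit uses no pilots and no side information.

## 4 An optimal blind beamformer

### 4.1 The algorithm

The fourth-order cumulants of the outputs $Gs$ certify a good filter bank. Put $r_i=\sum_jG_{ij}^2$ and $c_{ik}=\sum_jG_{ij}^2G_{kj}^2$. Then $r_i$ is the power of output $i$, and $k_4c_{ik}$ is the joint cumulant of outputs $i,i,k,k$. For $0<\eta\le 1$, define

$$\operatorname{def}_\eta(G)=\frac1n\sum_i\big[(r_i-\eta)_++|c_{ii}-\eta^4|\big]+\max_\pi\frac1n\sum_{i:\pi(i)\ne i}c_{i\pi(i)} .$$

**Proposition 3.** *Assume H1–H4 and that $q^*$ is unique.*

1. *$\limsup\operatorname{eff}^*(n,T)\le\eta^*(\alpha)$.*
2. *For each $0<\delta<\eta^*(\alpha)$ there is $C$ with the following property. For every $\iota>0$ and large $n$, there are a number $\eta_n\ge\eta^*(\alpha)-\delta$ and a random matrix $F$ such that $\|F\|\le C$, $I(S;F\mid V)\le\iota n^2$, and $\operatorname{def}_{\eta_n}(\sqrt n\,FS^+)\to0$ in probability.*

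The matrix $F$ uses a little information that the receiver does not have. The receiver guesses it.

**Step 1.** Set aside a small fraction of the snapshots. Call the others $X_\circ$, with row space $V_\circ$.

**Step 2.** Apply Proposition 3 to $X_\circ$. Draw $\lceil\exp(2\sqrt\iota\,n^2)\rceil$ independent matrices from the law of $F$ given $V_\circ$.

**Step 3.** Apply each bank $W=\sqrt n\,FX_\circ^+$ to the snapshots set aside. Estimate $\operatorname{def}_{\eta_n}(WA)$ from truncated sample moments.

**Step 4.** Keep the bank with the smallest estimate.

The cost is exponential in $n^2$. The purpose of the algorithm is to show that the limit is attained.

### 4.2 Related approaches

The proofs borrow several ideas.

- Formula (4) is the rectangular denoising formula of [12, 13].
- Proposition B below has the form of the replica prediction for rotationally invariant linear channels [14], proved at high temperature in [15].
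- Conditioning on a little side information is the pinning method [16].
- Our replacement scheme is related to adaptive interpolation [17]. Obtaining regularity at a penalized optimum follows Mourrat [18].
- Expansions of symmetric functions into graph polynomials, and their Gaussian limits, go back to Janson [19].

We also use the I–MMSE identity and the single-crossing property [20, 21], the continuity of entropy under transport [22], and second-order Poincaré inequalities [23, 24].

## 5 Blind versus informed beamforming

By (3) and the theorem, the best blind beamformer beats the informed sample MVDR beamformer exactly when $\eta(\alpha,q^*)>1-1/\alpha$. Three consequences follow.

**Corollary.** *Assume H1–H4.*

1. *There is $\alpha_c\in(1,\infty)$ such that $\operatorname{eff}^*\to0$ for $\alpha<\alpha_c$, while $\liminf\operatorname{eff}^*\ge c>0$ for all $\alpha>\alpha_c$, with $c$ independent of $\alpha$.*
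2. *As $\alpha\to\infty$ outside the exceptional set,*
$$\frac{1-\eta^*(\alpha)}{1-\eta_{\rm informed}(\alpha)}\longrightarrow\frac J{J^2-1}.$$
*So for large $\alpha$ the blind beamformer wins if $J>(1+\sqrt5)/2$ and loses if $J<(1+\sqrt5)/2$.*
3. *Fix $\alpha>1$ and a finite symmetric constellation with non-zero kurtosis. Let $p$ be its normalized noisy version. Then $\liminf_n\operatorname{eff}^*\to1$ as $\sigma\to0$.*

For $1<\alpha<\alpha_c$, the directional vectors are indispensable. For digital signals at high SNR, the blind advantage in interference rejection is unbounded at every $\alpha>1$. The limit in part 2 agrees with the fixed-dimension Cramér–Rao bound [7], which is not used in its proof.

## Conclusion

Under H1–H4, the best equivariant blind beamformer obeys an exact sample-size law, given by (4)–(7). Unlike the informed law, it has a threshold and depends on the source distribution. Complex signals, unequal source laws, general sensor noise and the best efficiency attainable in polynomial time are not treated here.

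## Appendix A: Exchanging blind snapshots for piloted ones

### A.1 Gaussian channels

**Lemma 1.** *If $\Theta'-\Theta$ lies in a $\Xi$-measurable subspace of dimension $N$, then*
$$|h(\Theta'+Z\mid\Xi)-h(\Theta+Z\mid\Xi)|\le(N\,\mathbb E|\Theta'-\Theta|^2)^{1/2}.$$

*Proof.* Along the segment from $\Theta$ to $\Theta'$, the derivative of the entropy is $\mathbb E\langle\Theta'-\Theta,\mathbb E[Z\mid\text{output},\Xi]\rangle$. □

Consider a sequence of channels $Y=\sqrt\kappa\,\Theta+Z$, possibly with a known variable $\Xi$ on which we always condition. The dimension and $\mathbb E|\Theta|^2$ are $O(N)$. Let $\mathcal I(\kappa)$ be the mutual information and $\mathcal E(\kappa)=2\mathcal I'(\kappa)$ the MMSE. Call the sequence *regular* at $\kappa=\kappa_n\in[\frac12,1]$ if
$$\lim_{t\to0}\limsup_n\,[\mathcal E(\kappa-t)-\mathcal E(\kappa+t)]/N=0 .$$

**Lemma 2.** *(a) Let $\Omega$ be fixed. If $\kappa_n\in[\frac12,1]$ minimizes $\mathcal I(\kappa)+\Omega N(\kappa-1)^2$ on $[0,2]$ up to $o(N)$, the sequence is regular.*

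*For a regular sequence and $\delta>0$, there is $\iota>0$ such that, for large $n$:*

*(b) Side information $E$ with $I(\Theta;E\mid Y)\le\iota N$ changes the posterior mean $\hat\Theta$ by at most $\delta N$ in mean square.*

*(c) Suppose $\Xi$ is absent. Any coupling of two copies of $(\Theta,Z)$ with $\mathbb E|\Theta-\Theta'|^2+\mathbb E|Z-Z'|^2\le\iota N$ has $\mathbb E|\hat\Theta-\hat\Theta'|^2\le\delta N$.*

*Proof.* (a) Comparison with $\kappa\pm2t$ gives $\mathcal E(\kappa-t)-\mathcal E(\kappa+t)\le16\Omega Nt+o(N)$.

(b) For a fresh observation $Y''=\sqrt t\,\Theta+Z''$,
$$\tfrac t2\mathcal E(\kappa+t)\le I(\Theta;Y''\mid Y)\le\iota N+\tfrac t2\operatorname{mmse}(\Theta\mid Y,E).$$
Choose $t$ small and then $\iota$.

(c) Let $\tilde Y=Y'+\tau Z''$ and $\tilde\Theta=\mathbb E[\Theta'\mid\tilde Y]$. For small $\tau$, regularity makes $\tilde\Theta$ close to $\hat\Theta'$. For small $\iota$, its risk as an estimator of $\Theta$ is therefore close to $\mathcal E(\kappa)$.

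Also $I(\Theta;\tilde Y\mid Y)\le\mathbb E|Y-Y'|^2/2\tau^2\le C\iota N/\tau^2$. By (b), both $\hat\Theta$ and $\tilde\Theta$ are nearly optimal given $(Y,\tilde Y)$. Hence both are close to $\mathbb E[\Theta\mid Y,\tilde Y]$. □

**Lemma 3.** *Let $R$ be a random $d\times d$ matrix with $2cI\preceq R\preceq c^{-1}I$, and let $\mathcal G_0$ be a σ-field. Given both, let $x\sim N(0,R)$ and $x_1,x_2,\ldots\sim N(0,R-cI)$ be independent. Put $\mathcal G_j=\mathcal G_0\vee\sigma(x_1,\dots,x_j)$. For every $k$ there is $j\le k$ with*
$$h(x\mid\mathcal G_j)\ge\tfrac12\mathbb E\log\det\big(2\pi e\,\mathbb E[R\mid\mathcal G_j]\big)-Cd/k,$$
*where $C$ depends only on $c$.*

*Proof.* The negative score of $x$ given $\mathcal G_j$ is $f_j(x)=\mathbb E[R^{-1}\mid x,\mathcal G_j]\,x$. It is a martingale in $j$ of mean square $O(d)$. So some $j<k$ has $\epsilon:=\mathbb E|f_{j+1}(x)-f_j(x)|^2\le Cd/k$.

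Let $x'=x_{j+1}+\sqrt c\,z$ and $P=\mathbb E[R^{-1}\mid x,x',\mathcal G_j]$. Then $\mathbb E|Px-f_j(x)|^2\le\epsilon$. Rotating the pair $(x,x')$ changes neither its conditional law nor $P$. Therefore
$$\mathbb E\Big|f_j\Big(\frac{x+x'}{\sqrt2}\Big)-\frac{f_j(x)+f_j(x')}{\sqrt2}\Big|^2\le C\epsilon .$$

Given $(R,\mathcal G_j)$, expand the odd function $f_j$ in Hermite polynomials. On the left side, the energy of degree $r$ is multiplied by $2(1-2^{(1-r)/2})$. Hence $\mathbb E|f_j(x)-Lx|^2\le C\epsilon$ for a matrix $L=L(R,\mathcal G_j)$.

The matrix $\tilde L=c^{-1/2}\mathbb E_z[f_j(x')z^{\mathsf T}]$ is $\mathcal G_{j+1}$-measurable. Bessel's inequality gives $\mathbb E|\tilde L-L|^2\le C\epsilon$. Thus $\mathbb E|f_{j+1}(x)-\tilde Lx|^2\le C\epsilon$.

The best linear approximation of $f_{j+1}(x)$ is $\mathbb E[R\mid\mathcal G_{j+1}]^{-1}x$. So the Fisher information relative to the Gaussian with the same covariance is at most $C\epsilon$ on average. The logarithmic Sobolev inequality gives the claim for $j+1$. □

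### A.2 One more snapshot

A *symmetric model* has finitely many index classes, of sizes between $cn$ and $Cn$. One class is the $n$ sources. Its randomness $\xi$ is a finite family of independent standard Gaussian matrices. Each matrix is indexed by a pair of classes, not both the sources. Signed permutations of each class act on $\xi$.

Two equivariant functions of $\xi$ are given:

- a matrix $M$ with $\|M\|\le C$, whose columns are indexed by the sources and rows by other classes;
- a finite family $\Theta_0$ of matrices indexed like those of $\xi$, with $\mathbb E|\Theta_0|^2\le Cn^2$.

We assume that $(\sqrt nM,\Theta_0)$ is $C$-Lipschitz.

We observe $Y_0=\Theta_0+Z$ and $\ell\asymp n$ snapshots $x_t=Ms_t+z_t$. A *blind* snapshot has $s_t\sim p^{\otimes n}$. A *piloted* snapshot has standard Gaussian $s_t$ and comes with $y_t=\sqrt\gamma\,s_t+z'_t$. Its residual variance is $v=1/(1+\gamma)$.

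The *regularized data* $\mathcal F$ are $\sqrt\kappa\,\Theta+Z$. Here $\Theta$ stacks $\Theta_0$, the vectors $Ms_t$, the pilot signals, and $\sqrt{\lambda n}\,(M,MM^{\mathsf T})$ for a fixed $\lambda>0$. Suppose that the pilots share one bounded $\gamma$, and that each kind of snapshot is absent or occurs $\asymp n$ times. We then add the Gaussian variables generating the snapshots and $Z$ to $\xi$. The data remain equivariant.

Call an equivariant $n\times n$ matrix $H(\xi)$ with $0\preceq H\preceq CI$ *nearly Lipschitz* if, for each $\delta$ and large $n$, it is within $\delta n$ in mean square of another such matrix that is $C_\delta/\sqrt n$-Lipschitz.

**Proposition A.** *Suppose $\mathcal F$ is regular, and absorb $\sqrt\kappa$ into $M$. Put*
$$\hat M=\mathbb E[M|\mathcal F],\quad\tilde M=M-\hat M,\quad\Sigma=\mathbb E[\tilde M\tilde M^{\mathsf T}|\mathcal F],\quad H=(\hat M^{\mathsf T}(I+\Sigma)^{-1}\hat M)^{1/2}.$$

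*(i) For a new snapshot $x=Ms+z$, with pilot $y$ if it has one,*
$$h(x\mid y,\mathcal F)-h(z)=\tfrac12\mathbb E\log\det(I+\Sigma)+I(s;Hs+z'\mid y,H)+o(n).$$

*(ii) $H$ is nearly Lipschitz.*

*(iii) Let $F=\hat M^{\mathsf T}(I+\mathbb E[MM^{\mathsf T}|\mathcal F])^{-1}$, $Q=F\hat M=H^2(I+H^2)^{-1}$ and $\eta_n=\mathbb E\operatorname{tr}Q/n$. Then $\|F\|\le1$, $\mathbb E|FM-I|^2\le n(1-\eta_n)$ and $\mathbb E\operatorname{def}_{\eta_n}(FM)\to0$.*

*Proof of (i).* Consider extensions $\mathcal G\supset\mathcal F$ by channels from $(M,\mathcal F)$. Their *cost* is $I(M;\mathcal G\mid\mathcal F)$. By Lemma 2(b), a cost of $o(n^2)$ changes the conditional means of $M$ and $MM^{\mathsf T}$ by $o(n)$ in mean square. Let $\Gamma_i(\mathcal G)=\mathbb E[\tilde m_i\tilde m_i^{\mathsf T}\mid\mathcal G]$, where $\tilde m_i$ is column $i$ of $\tilde M$.

*Large eigenvalues are negligible.* Let $\mathcal G$ cost $O(n)$. Let $P_i$ project on the eigenvalues of $\Gamma_i(\mathcal G)$ above $r/n$. Its rank is at most $Cn/r$. Observing all the vectors $\sqrt{nr}\,P_i\tilde m_i+z_i$ costs $O(n^2\log r/r)$. It determines the $P_i\tilde m_i$ with total mean square error $O(n/r^2)$. Lemma 2(b) then gives
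$$\lim_{r\to\infty}\limsup_n\frac1n\sum_i\mathbb E\operatorname{tr}P_i\Gamma_i=0,\qquad\text{hence}\qquad\sum_i\mathbb E|\Gamma_i|^2=o(n). \tag{8}$$

*The $\Gamma_i$ can be stabilized.* Given $c_0$ and $\delta$, there is $\mathcal G$ of cost $O(n)$ such that every $\mathcal G'\supset\mathcal G$ of additional cost at most $c_0n$ satisfies
$$\sum_i\mathbb E\|\Gamma_i(\mathcal G')-\Gamma_i(\mathcal G)\|_1\le\delta n. \tag{9}$$

Indeed, the potential $\sum_i\mathbb E\log\det(I+n\Gamma_i)$ lies in $[0,Cn^2]$. Consider its infima under the budgets $0,c_0n,2c_0n,\dots$. Within $C/\epsilon$ steps, two successive infima differ by at most $\epsilon n^2$. Let $\mathcal G$ be nearly optimal for the smaller budget.

With $N_i=I+n\Gamma_i(\mathcal G)$, put $R_i=N_i^{-1/2}(I+n\Gamma_i(\mathcal G'))N_i^{-1/2}$. Since $\mathbb E[R_i|\mathcal G]=I$, the drop in potential is $\sum_i\mathbb E\operatorname{tr}(R_i-I-\log R_i)\le2\epsilon n^2$. So $\sum_i\mathbb E\|R_i-I\|_1\le C\sqrt\epsilon\,n^2$. The compressions to $\ker P_i$ thus contribute at most $C(1+r)\sqrt\epsilon\,n$ to (9). The other blocks are controlled by (8) and Cauchy–Schwarz. Choose $r$ and then $\epsilon$.

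*The new snapshot is conditionally Gaussian.* Each entry of $s$ is a Lipschitz function of a Brownian endpoint. By the Clark–Ocone formula, $s$ is approximated in $L^2$, entry by entry, by $\sum_{k\le K}D_kg_k$. The $g_k$ are independent standard Gaussian vectors. Each $D_k$ is diagonal, with bounded i.i.d. entries determined by $g_{<k}$. Let $d_k=\mathbb E(D_k)_{11}^2$ and
$$u_k=MD_kg_k+z_k/\sqrt{2K}.$$

Apply Lemma 3 to $(g_k,u_k)$, starting from $(\mathcal G,g_{<k},u_{<k})$. The resulting σ-field $\mathcal G'$ has additional cost at most $c_0n$, where $c_0$ does not depend on $\mathcal G$. So (9) applies. Since $D_k$ is independent of $\mathcal G$, (8) gives
$$\mathbb E\Big|\sum_i\big((D_k)_{ii}^2-d_k\big)\Gamma_i(\mathcal G)\Big|^2=o(n).$$
Hence $\mathbb E[\tilde MD_k^2\tilde M^{\mathsf T}|\mathcal G']$ is within $C\delta n+o(n)$ of $d_k\Sigma$ in mean trace norm. Taking a Schur complement in Lemma 3, with its error made small first, we get
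$$h(u_k\mid g_{\le k},u_{<k},\mathcal F)\ge\tfrac12\mathbb E\log\det\big(2\pi e(I/2K+d_k\Sigma)\big)-o(n).$$

The main term is exactly the cross-entropy with $N(\hat MD_kg_k,\,I/2K+d_k\Sigma)$. Given $\mathcal F$ and all the $g_k$, the $u_k$ are therefore within divergence $o(n)$ of independent Gaussians with these parameters.

Apply Talagrand's transport inequality, sum over $k$, and let $K\to\infty$. Given $(s,\mathcal F)$, the vector $Ms+z/\sqrt2$ can be coupled to $N(\hat Ms,I/2+\Sigma)$ with mean square error $o(n)$. Add the other half of the noise and apply Lemma 1.

*Proof of (ii).* Call $(\xi,\xi')$ *bad* if $|\xi-\xi'|\le\epsilon n$ and $|H(\xi)-H(\xi')|\ge\delta\sqrt n$. Take any self-coupling of $\xi$. Restrict it to the bad pairs, symmetrize it, and complete it on the diagonal. Lemma 2(c) applies to the result. Moreover, $H$ is a Lipschitz function of the posterior means of $M$ and $MM^{\mathsf T}$. So for small $\epsilon$, every coupling gives the bad pairs mass at most $\delta^2$.

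For a closed set of pairs, the largest mass under a coupling equals the infimum of the total measure of two sets that cover it by rows and columns [25]. Deleting a set of measure $2\delta^2$ thus removes all bad pairs.

Take a maximal $\epsilon'n$-separated subset of what remains, with $\epsilon'=c\delta\epsilon$. On it, $H$ is $\delta/(\epsilon'\sqrt n)$-Lipschitz. Its Kirszbraun extension is within $2\delta\sqrt n$ of $H$ off the deleted set. Project the extension onto $\{0\preceq H\preceq CI\}$ and average over the symmetry group.

*Proof of (iii).* The first two claims are linear MMSE algebra. By (ii), $Q$ is nearly Lipschitz. Equivariance and Gaussian concentration then give $\sum_{ij}\mathbb E(Q_{ij}-\eta_n\delta_{ij})^4=o(n)$.

Revealing the positions and rounded values of the entries of $F\tilde M$ above a fixed threshold costs $O(n\log n)$. This does not move $\hat M$, so these entries have total energy $o(n)$. Hence $\sum_{ij}\mathbb E(F\tilde M)_{ij}^4=o(n)$.

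Likewise, reveal the rounded diagonal of $FMM^{\mathsf T}F^{\mathsf T}$. This shows that the diagonal is within $o(n)$ in mean square of its conditional mean, which is entrywise at most the diagonal of $Q$. These three estimates control all terms of $\operatorname{def}_{\eta_n}(FM)$. □

### A.3 One more source

**Proposition B.** *If $H$ is nearly Lipschitz and $s\sim p^{\otimes n}$ is independent of it, then*
$$I(s;Hs+z\mid H)=\min_{1/J\le v\le1}\Big\{\tfrac12\mathbb E\log\det(I+vH^2)+n\chi(v)\Big\}+o(n).$$

*Proof.* By Lemma 1 we may assume that $H$ is $C/\sqrt n$-Lipschitz. We may also assume that it has been smoothed by the Ornstein–Uhlenbeck semigroup for a fixed time $\tau$, since this changes it by $O(\tau n)$ in mean square.

Let the $s_j$ be independent, each of law $p$ or $N(0,v_j)$ with $v_j\le1$. Consider the channel with $\Theta=(Hs,\sqrt\lambda s)$ and $\Xi=\xi$, at a value $\kappa$ as in Lemma 2(a). Single out one source and label it $0$. Steps 1–4 prove the following claim.

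> Along a subsequence, there is $a\ge0$ such that $I(s_0;Y|\xi)$ tends to $I_p(a)$ when $s_0$ is given the law $p$. It tends to $\frac12\log(1+va)$, uniformly in $v\le1$, when $s_0$ is given the law $N(0,v)$.

*Step 1: graph expansion.* Expand $H_{jk}$ in normalized Hermite monomials of $\xi$. A monomial is an edge-labelled multigraph on the indices, with marked vertices $j,k$. By equivariance, its coefficient depends only on its isomorphism class, or *shape*. Sign changes force unmarked vertices to have even degree. When $j\ne k$, they force the marks to have odd degree. A shape with $r$ vertices has $\asymp n^r$ copies, so its coefficient is $O(n^{(1-r)/2})$.

Call a shape *pendant* if deleting some vertex leaves a component without a mark. Its coefficient is then $O(n^{-r/2})$. To see this, restrict each vertex to its own set of $\asymp n$ indices, and sum the coefficient over these copies. Integrate by parts in one edge meeting the unmarked component. The sum becomes a constant times $\mathbb E\langle\nabla H,K\rangle$, where $\mathbb E|K|^2=O(n^r)$. For each position of the deleted vertex, the contribution to the matrix $K$ factorizes. So $K$ has rank $O(n)$. Since $\|\nabla H\|\le C/\sqrt n$, the sum is $O(n^{r/2})$.

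Let $\xi_0$ be the variables incident to source $0$, and $\xi'$ the others. Write
$$H=\begin{pmatrix}H_{00}&b^{\mathsf T}\\ b&H'+\Delta\end{pmatrix},$$
where $H'$ is the conditional mean of the lower block given $\xi'$. A fraction $O((d+1)/n)$ of the energy of degree $d$ involves vertex $0$. By the smoothing, high degrees contribute arbitrarily little to $(H_{00},b,\Delta)$. Pendant shapes contribute $o(1)$.

In each remaining nonempty shape, deleting $0$ leaves either one component, or two components with one mark each. Hence, with arbitrarily small mean square error,
$$H_{00}=c_*,\qquad b=\sum_lc_lw_l,\qquad\Delta=\sum_{l,l'}c_{ll'}w_lw_{l'}^{\mathsf T}+\Delta^\circ. \tag{10}$$
The sums are finite and the coefficients are bounded and deterministic. Each vector $w_l$ is a normalized sum over the copies of a shape that has one mark and is connected after deleting $0$. The matrix $\Delta^\circ$ is a finite combination of similar sums with two marks. By the degree parities, $w_l$ is odd in $\xi_0$ and $\Delta^\circ$ is even. Both are centered given $\xi'$.

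The products in (10) initially run over disjoint pairs of copies. Step 2 removes this restriction.

*Step 2: Gaussian fields.* Let $g,g'$ be independent standard Gaussian vectors. Consider $w_l\cdot g$, or $g'\cdot\Delta^\circ g$ for a single shape. It lies in one Wiener chaos and has variance $\asymp1$. Its fourth cumulant is $O(1/n)$, for the following reason.

Let the shape have $r$ vertices other than $0$, so that the normalization is $n^{-r/2}$. Four copies contribute only if each of their vertices is covered at least twice. If every vertex other than $0$ is covered exactly twice, connectedness splits the copies into two independent pairs, and the cumulant vanishes. Only $O(n^{2r-1})$ terms remain.

In a fixed chaos, a vanishing fourth cumulant implies that the operator norm of the Hessian tends to $0$ in $L^4$ [24, Theorems 5.1–5.2]. The matrices $\Delta^\circ$, $\nabla w_l$ and $\nabla_\xi(\Delta^\circ g)$ are blocks of these Hessians. Let $u$ be distributed as $(s_j)_{j\ne0}$, independently of $\xi$. By the Poincaré inequality,
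$$w_l\cdot w_{l'}\ \text{and}\ |\Delta^\circ u|^2\ \text{are asymptotically constant},\qquad w_l\cdot\Delta^\circ u\to0. \tag{11}$$

The disjoint pairs in $w_lw_{l'}^{\mathsf T}$ are orthogonal to the overlapping pairs. By counting, their energy is $\mathbb E|w_l|^2\,\mathbb E|w_{l'}|^2+o(1)$. By (11), this is asymptotically the whole energy. This justifies (10).

Put $K_l=\mathbb E[w_lw_l^{\mathsf T}|\xi']$. Given $(g,\xi')$, the variable $w_l\cdot g$ lies in one chaos, so its conditional fourth cumulant is nonnegative. Its unconditional fourth cumulant is thus at least $3\operatorname{Var}(g^{\mathsf T}K_lg)$. Therefore
$$\mathbb E|K_l|^2=O(1/n). \tag{12}$$

The *reduced channel* omits source $0$ and uses $H'$. Its mutual information differs from the original one by $o(n)$, uniformly in $\kappa$. It is therefore regular. From now on, absorb $\sqrt\kappa$ into $H$.

A *replica* is $\omega=(u,\zeta)$, where $u$ is drawn from the posterior of the reduced channel and $\zeta$ is its main output minus $H'u$. Replicas are independent of $\xi_0$. Each single replica is distributed as the true signal and noise, so it is independent of all of $\xi$. Define the fields
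$$\phi(\omega)=(w_l\cdot u,\ w_l\cdot\zeta)_l,\qquad e(\omega)=\zeta\cdot\Delta^\circ u .$$

The entries of $u$ are odd Lipschitz functions of Gaussians. By the contraction principle, the Hessians of the fields in $\xi_0$ still vanish in $L^4$. The same then holds for linear combinations over finitely many replicas.

The second-order Poincaré inequality [23, 24] bounds the total variation distance of $f$ to a matching Gaussian by
$$C(\mathbb E\|\nabla^2f\|^4\,\mathbb E|\nabla f|^4)^{1/4}/\operatorname{Var}f .$$
So the fields of finitely many replicas are asymptotically jointly Gaussian, conditionally on everything except $\xi_0$. By parity, the $\phi$'s are uncorrelated with the $e$'s.

*Step 3: the covariances of the $\phi$'s are asymptotically deterministic.* Write a linear combination of the entries of $\phi(\omega)$ as $U\omega$, where $U=U(\xi')$ maps into $L^2(\xi_0)$. Step 2 gives $\mathbb E\|\nabla U\|^2\to0$. By (12), clipping the singular values of $U$ at $r/\sqrt n$ changes $U\omega$ by $O(r^{-2})$ in mean square. Clipping is a contraction, so we may assume $\|U\|\le C/\sqrt n$.

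Then $|U\omega|^2$ concentrates. Its variance given $\xi'$ is $O(1/n)$, and the Poincaré inequality applies to its conditional mean.

The largest eigenvalue of the posterior covariance is $o(n)$ in mean. This follows from Lemma 2(b), since a noisy observation of that one direction costs $O(\log n)$. For two replicas, up to terms vanishing in probability,
$$\langle U\omega^1,U\omega^2\rangle=|U\hat\omega|^2=|U\omega^1|^2-|U(\omega^1-\hat\omega)|^2 .$$
The first equality also holds bilinearly for two different maps $U$, so polarization applies. It remains to show that $|D(s-\hat s)|^2/n$ concentrates, where $D=\sqrt n\,U\binom I{-H'}$. Here $\|D\|\le C$ and $\mathbb E\|\nabla D\|^2=o(n)$.

Add an observation $y''=\sqrt t\,Ds+z''$. Let $j_t$ be its information density about $s$, given the reduced data. It is a difference of the information densities of two linear channels with bounded matrices. Given $\xi'$, each has variance $O(n)$ by the Poincaré inequality. Their conditional means are $C\sqrt n$-Lipschitz in those matrices, by Lemma 1. Hence $\operatorname{Var}j_t=o(n^2)$.

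Now compare the predictive law of $y''$ with $N(\sqrt t\,D\hat s,I)$. By I–MMSE, their mean divergence is
$$\tfrac12\int_0^t\mathbb E|D(\hat s_r-\hat s)|^2dr,$$
where $\hat s_r$ is the posterior mean with the added observation at level $r$. By Lemma 2(b), this is at most $tn\,\delta(t)$ for large $n$, with $\delta(t)\to0$ as $t\to0$. The $L^1$ norm of a log-likelihood ratio is at most the divergence plus one. Therefore
$$\mathbb E\big|j_t-\tfrac t2|D(s-\hat s)|^2\big|\le tn\,\delta(t)+O(\sqrt n).$$
Divide by $tn$, let $n\to\infty$, and then let $t\to0$.

*Step 4: the likelihood of $s_0$.* Take as base measure the reduced channel, with independent $\xi_0$ and a standard Gaussian output $y_0$ in coordinate $0$. Leave aside the direct observation of $\sqrt\lambda s_0$, which only adds $\kappa\lambda$ to $a$. The likelihood ratio of $s_0=x$ is the posterior average
$$\Lambda(x)=\big\langle\exp(\zeta\cdot d-\tfrac12|d|^2+y_0d_0-\tfrac12d_0^2)\big\rangle,\qquad d=bx+\Delta u,\quad d_0=H_{00}x+b\cdot u .$$

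Substituting (10) changes $\Lambda(x)$ arbitrarily little in $L^1$, by the total variation bound for Gaussian shifts. The exponentials are likelihood ratios of bounded relative entropy. They are thus uniformly integrable, and $\Lambda(x)$ is approximated in $L^1$, uniformly in $n$, by an average over finitely many replicas.

By (11), the exponent is $e(\omega)$ plus a quadratic polynomial in $(x,y_0,\phi(\omega))$, up to a vanishing term. Along a subsequence the coefficients converge to constants. By Steps 2 and 3, the $\phi(\omega^k)$ converge to $\bar\phi+\phi^k$, with independent Gaussian terms and i.i.d. $\phi^k$. The $e(\omega^k)$ converge to an independent exchangeable sequence.

In the limit, averaging over replicas gives a positive factor that does not depend on $x$, times a Gaussian integral. Thus
$$\Lambda_\infty(x)=\Lambda_\infty(0)\exp(\theta x-ax^2/2),$$
with $a$ deterministic. Uniform integrability gives $\mathbb E\Lambda_\infty(x)=1$ for all $x$. So $\theta\sim N(0,a)$ under the weight $\Lambda_\infty(0)$. This is the Gaussian channel with SNR $a$.

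Mutual informations therefore converge for finitely supported inputs. Lemma 1 with $N=1$ extends this to all the inputs in the claim. The values of $a$ are bounded, so we may finally let the error in (10) tend to zero. The claim follows.

*Step 5: replacing the sources.* Let $\operatorname{mmse}(a)=2I_p'(a)$. Since $-\operatorname{mmse}'\ge\operatorname{mmse}^2$, the function $1/\operatorname{mmse}(a)-a$ increases, from $1$ to $J$ [21]. Write it as $1/v(a)$. The supremum defining $\chi(v(a))$ is then attained at $a$. Hence
$$I_p(a)=\min_{1/J\le v\le1}\big\{\tfrac12\log(1+va)+\chi(v)\big\}. \tag{13}$$

Give the first $k$ sources the law $p$ and the others the laws $N(0,v_j)$. Put
$$g_k=\min_{\kappa,\ v_j\in[1/J,1]}\Big\{\mathcal I(\kappa)+\sum_{j>k}\chi(v_j)+\Omega n(\kappa-1)^2\Big\}.$$
Minimizers satisfy $0\le1-\kappa\le C/\Omega$. In the decomposition $I(s;Y|\xi)=I(s_k;Y|\xi)+I(s;Y|s_k,\xi)$, the last term does not depend on the law of $s_k$. Apply the claim and (13) at a minimizer of $g_k$, and again at a minimizer of $g_{k-1}$. This gives $\max_k|g_k-g_{k-1}|\to0$.

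Letting $\Omega\to\infty$ and $\lambda\to0$ proves the proposition, but with a minimum over all profiles $(v_j)$. The function $\mathbb E\log\det(I+H\operatorname{diag}(v_j)H)$ is symmetric, and it is submodular because its mixed derivatives are nonpositive. The minimizers of a submodular function are closed under coordinatewise maxima. The maximum of all permutations of a minimizer is therefore a constant minimizer. □

### A.4 Replacing the snapshots

**Proposition C.** *In a symmetric model, let $h_p$ be the entropy of $\ell$ blind snapshots given $Y_0$. Let $h_v$ be the entropy of $\ell$ piloted snapshots given $Y_0$ and their pilots. Then*
$$h_p=\min_{1/J\le v\le1}\{h_v+n\ell\chi(v)\}+o(n^2).$$

*Proof.* Use the regularized data with $k$ blind and $\ell-k$ piloted snapshots. Put
$$G_k=\min_{\kappa,\ v_t\in[1/J,1]}\Big\{\mathcal I(\kappa)+n\sum_{t>k}\big[\chi(v_t)+\tfrac12\log v_t\big]+\Omega n^2(\kappa-1)^2\Big\}.$$
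The MMSE of $s_t$ decreases when another pilot improves. So $\mathcal I$ is submodular in the pilot SNRs, and some minimizer has a constant profile. Again $0\le1-\kappa\le C/\Omega$.

Remove one snapshot at such a minimizer. This changes $\mathcal I$ by $O(n)$ uniformly in $\kappa$, so the remaining data are regular. If $\delta n\le k\le\ell-\delta n$, Propositions A and B apply. They show that adding a blind snapshot, or adding the best piloted one together with its price, raises the objective by the same amount, up to $O(n/\Omega)+o(n)$.

Doing this at minimizers of $G_k$ and of $G_{k-1}$ gives $|G_k-G_{k-1}|\le Cn/\Omega+o(n)$. For the other values of $k$, the difference is $O(n)$. Sum over $k$. Then let $\delta\to0$, $\Omega\to\infty$ and $\lambda\to0$, in that order. □

## Appendix B: Proofs

### Proof of Proposition 1

Let the rows of $E$ be an orthonormal basis of $V$, and write $S=\sqrt n\,BE$. Given $V$, the matrix $B$ has density proportional to $|\det B|^{T-n}e^{-n|B|^2/2}$. The pilots enter only through $N=YE^{\mathsf T}/\sqrt n=\sqrt q\,B+\sqrt{v/n}\,Z$.

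The symmetrized singular value law of $N$ tends to $\mu$ [26]. The Cauchy transform of $\mu$ is bounded and Hölder continuous up to the real axis, with constants depending only on $v$ [27]. In particular, $\psi$ depends continuously on $(\alpha,q)$.

The posterior mean $\hat B$ is the gradient of a convex function of $N$ that is invariant under left and right rotations. It therefore has the singular vectors of $N$, with singular values in the same order.

Let $f$ be smooth, odd and compactly supported, acting on singular values. The quantity $\langle B,f(N)\rangle/n$ concentrates, and hence so does $\langle\hat B,f(N)\rangle/n$. Gaussian integration by parts gives the limit
$$q^{-1/2}\Big(\int yf\,d\mu-v\iint\frac{f(y)-f(y')}{y-y'}\,d\mu\,d\mu\Big)=q^{-1/2}\int(y-v\psi)f\,d\mu .$$
By Helly's selection theorem for bounded monotone functions,
$$\mathbb E\big|\sqrt q\,\hat B-N+v\psi(N)\big|^2=o(n). \tag{14}$$
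Thus $\mathbb E|B-\hat B|^2/n\to m(\alpha,q)$. Part 1 follows from I–MMSE and $I(V;Y)=I(S;Y)-I(S;Y|V)$.

The posterior density is proportional to $|\det B|^{T-n}\exp(-n|B-\sqrt qN|^2/2v)$. Write $\langle\cdot\rangle$ for posterior means. Integration by parts gives
$$\frac{T-n}n\langle B^{-\mathsf T}\rangle=\frac{\hat B-\sqrt qN}v,\qquad\frac{T-n-1}n\langle B^{-1}B^{-\mathsf T}\rangle=\frac{I-\sqrt q\langle B^{-1}\rangle N}v. \tag{15}$$
The admissible matrices are $G=FB^{-1}$ with $F$ observable. The least error is
$$n-\mathbb E\operatorname{tr}\big(\langle B^{-\mathsf T}\rangle\langle B^{-1}B^{-\mathsf T}\rangle^{-1}\langle B^{-1}\rangle\big).$$
Substituting (14) and (15) gives (6). The denominator in (6) is bounded below because $\|B\|$ is bounded.

For stability, add a Gaussian observation of the clipped pair $\sqrt{\lambda n}\,(B^{-1},B^{-1}B^{-\mathsf T})$. Its score adds errors of mean square $O(\lambda n)$ to (15). For small $\lambda$ it hardly moves $\hat B$, by Lemma 2(b) and the continuity of $m$. By (15), it then hardly moves the posterior mean of the pair. The proof of Lemma 2(b), with $t=\lambda$, extends this to any side information of sufficiently small cost. This proves part 2.

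A Haar orthogonal matrix $O$ satisfies $\mathbb Ee^{\langle O,L\rangle}\le e^{C|L|^2/n}$. Apply the entropy inequality to the polar factor of $B$, given $B^{\mathsf T}B$. For small $q$ this yields $\mathbb E|\hat B|^2\le Cqn$. Hence $i=O(q^2)$, and by (15), $\eta\to0$ as $q\to0$. For $q>0$, continuity follows from that of $\psi$. Positivity follows from $\int y(y-\psi)\,d\mu=q(\alpha-1)>0$.

The ratio $m/\alpha$ is the MMSE per entry of $S$, so it is nonincreasing in $\alpha$. Append $\ell\asymp n$ columns $S_1$ with pilots $Y_1$. The matrix $L=Y_1S_1^{\mathsf T}(SS^{\mathsf T})^{-1}S$ is then observable, and $\mathbb E|L|^2=O(n^2)$. One more integration by parts gives
$$\mathbb E\langle S-\hat S,L\rangle=\sqrt q\,\ell\,\mathbb E\langle B-\hat B,B^{-\mathsf T}\rangle=\frac{\sqrt q\,\ell n}{\alpha-1}\Big(\frac mv-1\Big)+o(n^2).$$
So the new columns strictly lower the limiting MMSE unless $m=v$. If $m/\alpha$ were constant on an interval, it would equal $v/\alpha$ there, which is impossible. □

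### Proof of Proposition 2

Allow each column of $S$ to be blind or piloted, and let $Y$ collect the pilots. Put
$$\mathcal D=D\big(\mathrm{law}(V,Y)\,\|\,\mathrm{uniform}\otimes\mathrm{law}(Y)\big).$$
Write $\mathcal D_p$ when the $T$ columns are blind, and $\mathcal D_q$ when they have pilots of quality $q$. We prove
$$\mathcal D_p=\max_{0\le q\le 1-1/J}\{\mathcal D_q-nT\chi(1-q)\}+o(n^2). \tag{16}$$
The proof also applies when a fixed block of $\asymp n$ Gaussian columns, with or without pilots, is appended on both sides. With nothing appended, $\mathcal D_q=I(V;Y)$, and the proposition follows.

Split the $T$ columns into finitely many blocks, so that the complement of each has at least $(1+c)n$ columns. Consider one block $S_1$ of length $\ell$, with complement $S_\circ$ and row space $V_\circ$. The space $V$ is equivalent to $(V_\circ,X_1)$, where $X_1=\sqrt n\,S_\circ^+S_1$ has its columns in $V_\circ$.

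Under the uniform law, $X_1$ has a matrix Student density. Its logarithm is a constant plus an $O(n)$ multiple of $\log\det SS^{\mathsf T}-\log\det S_\circ S_\circ^{\mathsf T}$. By the Marchenko–Pastur law, the mean of this logarithm does not depend on the column types, up to $o(n^2)$. So $\mathcal D$ depends on the type of the block only through $-h(X_1\mid V_\circ,Y)$, up to $o(n^2)$.

We reduce this entropy to a symmetric model by adding noise twice.

*Noise on $X_1$.* Given its pilot, every entry of $S_1$ has a Gaussian component of variance at least $\sigma^2$. So $X_1$ has conditional Fisher information $O(n\ell)$. By de Bruijn's identity, passing to $X_1/\epsilon+Z$ changes the entropy by a type-independent constant plus $O(\epsilon^2n\ell)$.

*Noise on $V_\circ$.* Let $P$ be the projector on $V_\circ$, and put $\tilde V=\sqrt nP/\tau+Z$. We show that replacing $V_\circ$ by $\tilde V$ changes the entropy by at most $\delta(\tau)n^2$, where $\delta(\tau)\to0$.

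Write $S_\circ=S'+\sigma'Z'$, with $Z'$ independent of $S'$ and $\sigma'$ small. By Lemma 1, at a cost $O(\sigma'n^2)$ we may compute the noisy snapshots and the pilots from $S'$. It then suffices to bound $I(S';V_\circ)-I(S';\tilde V)$.

Let $L$ be drawn from the law of a standard Gaussian matrix conditioned to have row space $V_\circ$. Then $I(S';L)=I(S';V_\circ)$. Given $S'$, the density of $L$ relative to the Gaussian law is the density $\varrho$ of $V_\circ$ relative to the uniform law. For antisymmetric $K$,
$$\frac d{dt}\Big|_{t=0}\log\varrho(V_\circ e^{tK})=\sigma'^{-2}\,\mathbb E[\langle S_\circ K,S'\rangle\mid V_\circ,S'].$$
A displacement $dL$ corresponds to a rotation with $|K|\le2\|L^+\|\,|dL|$. So $L$ has Fisher information $O(n^2)$ given $S'$, and
$$I(S';L+\epsilon'Z)\ge I(S';V_\circ)-C\epsilon'^2n^2 .$$

The rank $n$ projector nearest to $\tau\tilde V/\sqrt n$ is within $O(\tau^2n)$ of $P$ in mean square. A random basis of its range, drawn as above, can be coupled to $L$ within $O(\tau^2n^2)$ by rotating one subspace to the other. Lemma 1 now gives
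$$I(S';\tilde V)\ge I(S';V_\circ)-C(\epsilon'^2+\tau/\epsilon')n^2 .$$
Choose $\sigma'$, then $\epsilon'$, then $\tau$.

We now have a symmetric model. The matrix $M$ is the clipped $\sqrt n\,S_\circ^+/\epsilon$. The family $\Theta_0$ consists of the clipped $\sqrt nP/\tau$ and the pilot signals of $S_\circ$. Apply Proposition C, then let $\tau\to0$ and $\epsilon\to0$. This replaces the block by a piloted one, uniformly in the pilot qualities of the other blocks.

Repeating this for each block proves (16) with one quality per block. When all columns are Gaussian, $\mathcal D=I(S;Y)-I(S;Y|V)$ is symmetric and supermodular in the $T$ pilot SNRs. So a constant quality is optimal. □

### Proof of Proposition 3

Append $\ell\sim\beta n$ Gaussian *probe* columns, with pilots $Y_1$ of quality $q'$. Let $V_+$ be the enlarged row space and put
$$K=\frac2{n\ell q'}\,I(Y_1;V_+,Y).$$
Write $K_p$ or $K_q$ according to the type of the first $T$ columns. Note that $K_q$ increases with $q$.

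The mutual information in $K$ is the difference between $\mathcal D$ with and without $Y_1$. The probes change each $\mathcal D_q$ by $O(\beta n^2)$. So for small $\beta$, the maximizers in both versions of (16) lie within $\delta$ of $q^*$. Evaluating each maximum at the other's maximizer gives
$$K_{(q^*-\delta)_+}-o(1)\le K_p\le K_{q^*+\delta}+o(1). \tag{17}$$

*A good filter makes $K$ large.* Suppose $GS$ is a function of $(V,Y)$ and of a discrete variable of entropy $o(n^2)$. Suppose also $\mathbb E|G-I|^2\le n(1-\bar\eta)$. For each probe, $Gs_t$ is then observable given that variable. The vector $\sqrt{q'}\,Gs_t$ predicts the pilot with mean square error at most $n(1-q'\bar\eta)$. The Gaussian rate-distortion bound gives
$$K\ge\bar\eta-o(1). \tag{18}$$

*A large $K$ yields a good filter.* Make the two noise reductions of the preceding proof, with the probes as the block. Regularize the data, choosing $\kappa$ by Lemma 2(a). These changes alter $K$ by $O(\epsilon^2/q')$, plus a term made arbitrarily small by the choice of $\tau,\lambda,\Omega$.

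By the chain rule and the independence of the pilots, the mutual information is at most $\ell\,I(y;x\mid\mathcal F)$. Here $(x,y)$ is one probe and $\mathcal F$ is all the other data. By Proposition A(i),
$$I(y;x\mid\mathcal F)\le-\tfrac12\mathbb E\log\det(I-q'Q)+o(n)\le\frac{nq'\eta_n}{2(1-q')}+o(n).$$
Choose $q'$ small and then $\epsilon$ small, both independently of $\beta$. For large $n$ we obtain
$$K\le\eta_n+\delta. \tag{19}$$
Proposition A(iii) provides the corresponding filter. Its norm is at most $1/\epsilon$ as a filter acting on $\sqrt nS^+$. Given $(V,Y)$, it carries at most $C(\beta+\lambda)n^2+o(n^2)$ nats about $S$, where $C$ depends on $\epsilon$ but not on $\beta,\tau,\lambda$.

*Part 1.* Take any blind beamformer, and normalize the rows of $GS$ to length $\sqrt T$. The nonzero rows of $G$ then have lengths in $[c,C]$ with high probability. Reveal the best permutation and the rounded optimal scalings of the rows, which takes $O(n\log n)$ nats. The corrected matrix has mean square error at most $n(1-\mathbb E\operatorname{eff}(G)+\delta)$.

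Apply (18), then (17), then (19) in the reference model, and finally Proposition 1(2). For small $\beta$ and $\lambda$,
$$\limsup\mathbb E\operatorname{eff}(G)\le\eta(\alpha,q^*+\delta)+3\delta .$$

*Part 2.* Apply (18) in the reference model, then (17), then (19) in the blind model. This gives $\eta_n\ge\eta(\alpha,q^*-\delta)-2\delta$. Use the continuity of $\eta$, and take $\beta,\lambda$ small enough for the prescribed $\iota$. □

### Proof of the Theorem

By (5) and Proposition 1(3), $\Psi/\alpha$ has strictly increasing differences in $(\alpha,q)$. So if $\alpha<\alpha'$, every maximizer at $\alpha$ is at most every maximizer at $\alpha'$. The open intervals spanned by the maximizers are therefore disjoint, and only countably many are nonempty.

The upper bound is Proposition 3(1). For the lower bound, assume $\eta^*(\alpha)>0$. Run the algorithm with about $\alpha'n$ snapshots in $X_\circ$, where $\alpha'<\alpha$ is not exceptional. Uniqueness at $\alpha$ gives $\eta^*(\alpha')\to\eta^*(\alpha)$ as $\alpha'\to\alpha$.

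*The list contains a good bank.* By Markov's inequality, the conditional information density of $(S_\circ,F)$ is at most $\sqrt\iota\,n^2$ with probability at least $1-\sqrt\iota-o(1)$. Let $w(S_\circ)$ be the conditional probability that this holds and that the defect is small. Each draw in Step 2 has small defect with probability at least $w(S_\circ)e^{-\sqrt\iota n^2}$. So the list succeeds with probability at least $1-\sqrt\iota-o(1)$.

*All defects are estimated accurately.* With high probability every candidate has $\|G\|\le C$, where $C$ does not depend on $\iota$. Its outputs are uniformly sub-Gaussian, so truncation causes an arbitrarily small bias.

Fix a candidate, a permutation and $n$ signs. The signed average of the truncated sample moments over the pairs $(i,\pi(i))$ is $O(1/n)$-Lipschitz in the underlying Gaussians. A fixed deviation thus has probability at most $2e^{-cn^2}$. For small $\iota$, a union bound covers all $2^nn!$ choices and the whole list. The selected bank therefore has arbitrarily small defect.

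*A small defect implies efficiency close to $\eta_n$.* Call an entry large if $|G_{ij}|>\theta$. Every row and column has at most $C/\theta^2$ large entries. Join two rows if they have large entries in a common column. This graph has bounded degree, so a matching covers a fixed fraction of its non-isolated vertices. By the last term of the defect, at most $C_\theta n\operatorname{def}_{\eta_n}(G)$ rows are not isolated.

Small entries contribute at most $C\theta^2$ to $c_{ii}$. So for small $\theta$, nearly every row has a large entry in a column of its own. There are only $n$ columns, so nearly every row has exactly one large entry. Its fourth power is close to $\eta_n^4$, while $r_i$ is at most about $\eta_n$. Its term in (2) is thus at least about $\eta_n$. Let the defect and then $\theta$ tend to zero. □

### Proof of the Corollary

*Part 2.* We have $m\le\min(\alpha v,v/q)$. So $i(\alpha,q)/\alpha\to-\frac12\log v$ uniformly on $[0,1-1/J]$.

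Letting $a\to\infty$ in the definition of $\chi$ gives $\chi(v)\ge h(p)-\frac12\log(2\pi ev)$. By the monotonicity preceding (13), equality holds only at $v=1/J$. Hence $1-q^*\to1/J$.

The singular values of $B$ lie asymptotically between $\sqrt\alpha-1$ and $\sqrt\alpha+1$. Therefore
$$\frac m{(\sqrt\alpha+1)^2}\le1-\eta\le\frac m{(\sqrt\alpha-1)^2}. \tag{20}$$

Remove the polar factor of $B$ from $N$. Up to $O(\alpha^{-1/2})$, the singular values of $N$ are then the eigenvalues of its symmetric part. After centering at $\sqrt{q\alpha}$, their law tends to a semicircle of variance $q/4+v/2=(1+v)/4$. This piece carries half the mass of $\mu$, so $\int\psi^2d\mu\to1/(1+v)$. Thus $m\to v/(1-v^2)$, locally uniformly in $q\in(0,1)$. Put $v=1/J$ and use (20).

*Part 1.* Let $\alpha_c$ be the infimum of the ratios with a positive maximizer. It is finite by part 2.

The expansion $I_p(a)=a/2-a^2/4+O(a^3)$ [21] gives $\chi(1-q)\ge cq^{3/2}$. Since $i=O(q^2)$, there is $q_0>0$ such that no maximizer lies in $(0,q_0)$ when $\alpha\le\alpha_c+1$. As $\alpha\downarrow1$, we have $m\to v$, and hence $i\to0$ uniformly. Therefore $\alpha_c>1$.

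Above $\alpha_c$ all maximizers are at least $q_0$. The claim follows from the positivity of $\eta$ and the monotonicity of $\operatorname{eff}^*$ in $T$.

*Part 3.* As $\sigma\to0$ we have $J\to\infty$. The value $\chi(1/J)=h(p)-\frac12\log(2\pi e/J)$ stays below the entropy of the constellation, because $J\le\sigma^{-2}$.

On the other hand, $m\le v/q$ and $\alpha>1$ imply $i(\alpha,q)\to\infty$ as $q\to1$. So every maximizer tends to $1$, and (20) gives $\eta^*\to1$. This is locally uniform in $\alpha$. Monotonicity in $T$ covers the exceptional ratios. □
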